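# Characterizing Analogy-Preserving Functions from Exact to Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical inference predicts the label of an item from three examples that stand in proportion with it. Cunha, Lepage, Couceiro and Bouraoui proved that the continuous functions on which it never errs are the generalized-power functions, and that functions near this class incur small errors. Their characterization gives no information once an error occurs. We prove a stable version. For every measurable function, the average analogical error and the distance to generalized-power functions with real coefficients agree up to a factor independent of the number of attributes. This holds for all power losses and for the zero-one loss, under every distribution on a box that has a bounded Poincaré constant and bounded interactions between attributes. A counter-example shows that log-concavity cannot replace the structural assumption. The result also holds on Boolean cubes and finite grids, where we find the best quadratic constant.

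## 1 Introduction

An analogical proportion $a:b::c:d$ says that $a$ differs from $b$ as $c$ differs from $d$. Analogical inference assumes that a proportion between four items also holds between their labels, so that three labels determine the fourth. A basic question is which labeling functions justify this assumption.

For Boolean attributes, the answer is the affine functions (Couceiro et al. 2017). For nonnegative real attributes, Cunha et al. (2025) used the proportions in generalized means of Lepage and Couceiro (2024). Their main theorem identifies the continuous analogy-preserving functions as those of the form $(w_0+\sum_j w_jx_j^{p_j})^{1/q}$. They also bounded the inference error by the distance to this class.

Two questions remain. The characterization requires continuity and exactness on every analogy, so it does not describe the functions on which inference is merely accurate. Also, the error bounds go in one direction only. They leave open whether inference can succeed on functions far from the class, particularly when there are many attributes.

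We answer both questions. First, we show that such functions do exist for certain log-concave distributions in high dimension. Second, we prove that they do not exist under a Poincaré inequality when the attributes range over a box and have bounded interactions. In that case,

$$\text{average analogical error}\ \asymp\ \text{distance to the generalized-power functions},$$

with constants independent of the dimension and with real coefficients allowed (Theorem 12). The characterization of Cunha et al. is the case of zero error. Third, we show that averaging the predictions gives a quadratic error no larger than that of the best generalized-power function. Finally, we treat discrete attributes.

Section 2 recalls earlier work, and Section 3 gives the counter-example. Section 4 introduces the losses and distributions. Section 5 contains the main theorem, and Section 6 deals with Boolean cubes and grids. The longer proofs are in the Appendix.

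## 2 Background and Related Work

### 2.1 Analogical Inference in Continuous Domains

Let $\mathbb R_+=[0,\infty)$, and fix positive exponents $\mathbf p=(p_1,\dots,p_n)$ and $q$. Four items are in analogy in powers $\mathbf p$ when $a_j^{p_j}+d_j^{p_j}=b_j^{p_j}+c_j^{p_j}$ for all $j$. Given $f:\mathbb R_+^n\to\mathbb R_+$, we work throughout in *power coordinates*:

$$\mathbf u=(x_1^{p_1},\dots,x_n^{p_n}),\qquad F(\mathbf u)=f(\mathbf x)^q .$$

An analogy is then a quadruple with $\mathbf a+\mathbf d=\mathbf b+\mathbf c$. It is *solvable* if $F(\mathbf a)\le F(\mathbf b)+F(\mathbf c)$, in which case it predicts $F(\mathbf b)+F(\mathbf c)-F(\mathbf a)$ for $F(\mathbf d)$. Its *defect* is

$$\Delta F=F(\mathbf a)-F(\mathbf b)-F(\mathbf c)+F(\mathbf d).$$

Thus $|\Delta F|^{1/q}$ is the prediction error in the $q$-distance $d_q(y,z)=|y^q-z^q|^{1/q}$ of Cunha et al.

The *analogical root* of $\mathbf d$ in a finite sample $S$ consists of the triples in $S^3$ that form a solvable analogy with $\mathbf d$. The *analogical value* of $\mathbf d$ is the mean of their predictions. A function is in $AP_{(\mathbf p;q)}$ if this value is correct for every $S$ and every $\mathbf d$ with nonempty root.

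**Theorem 1** (Cunha et al. 2025, Theorem 12). *A continuous $f:\mathbb R_+^n\to\mathbb R_+$ is in $AP_{(\mathbf p;q)}$ if and only if $f(\mathbf x)=(w_0+\sum_jw_jx_j^{p_j})^{1/q}$ with $w_0,\dots,w_n\ge0$.*

They further show that a function within $\delta$ of this class has error at most $4^{1/q}\delta$. This holds in the worst case, and on average under a regularity assumption on the sample.

We write $\mathcal A$ for the affine functions of $\mathbf u$ with real coefficients, $\mu$ for the law of $\mathbf u$, and $\|\cdot\|$ for $L^2$ norms. The *Poincaré constant* of $\mu$ is the least $\kappa$ such that $\operatorname{Var}G\le\kappa\|\nabla G\|^2$ for all smooth $G$.

### 2.2 Stability of Affine Functions

Uniform bounds on the defect are classical. A function with uniformly small defect is close to an additive function plus a constant (Hyers 1941). For bounded functions on a cube, Brudnyi and Kalton (2000) obtained a dimension-free constant from the theorem of Kalton and Roberts (1983).

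The closest average-case results are quadratic. They bound the $L^2$ distance of $F$ from $\mathcal A$ when $F(X)+F(Y)$, with $X,Y$ independent, is close to a function of $X+Y$. Brown (1982) treated Gaussian variables. Johnson and Barron (2004) treated laws with finite Poincaré constant and finite Fisher information, and noted an extension to vectors. Johnson (2020) reformulated their estimate as an eigenvalue bound.

The zero-one loss is the subject of linearity testing (Blum, Luby, and Rubinfeld 1993). Tests are known on Boolean cubes (Bafna, Srinivasan, and Sudan 2020) and, with Gaussian queries, on $\mathbb R^n$ (Fleming and Yoshida 2020). When values are only approximate, the additivity tests of Arora et al. (2023) and Arora, Kelman, and Meir (2024) lose a factor $O(Rn^{3/2})$ in accuracy, for data concentrated in a ball of radius $R$.

### 2.3 Limitations of Existing Results

None of these results reverses the average-case bound of Cunha et al., which is an $L^1$ estimate for $F$. Uniform and quadratic estimates require stronger control of the defect. Fisher information is infinite for natural laws on $\mathbb R_+^n$, including uniform, exponential and truncated Gaussian laws. Gaussian tests query points outside the domain.

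## 3 A Log-Concave Counter-example

An average-case converse requires a distribution on analogies. We use the one induced by $\mu$.

**Definition 2.** A *random analogy* with law $\mu$ is drawn as follows. Take $\mathbf a,\mathbf d$ independently from $\mu$. Then take $(\mathbf b,\mathbf c)$ to be a conditionally independent copy of $(\mathbf a,\mathbf d)$ given $\mathbf a+\mathbf d$.

All four items have law $\mu$, the items $\mathbf b,\mathbf c$ are independent, and $\mathbf a+\mathbf d=\mathbf b+\mathbf c$. The construction commutes with invertible affine maps. From now on, $\Delta F$ is evaluated on this random analogy.

One might expect a dimension-free converse for every log-concave law with bounded Poincaré constant. This is false.

**Proposition 3.** *For all large $n$, there are a log-concave law on $\mathbb R_+^n$, with identity covariance and Poincaré constant at most $2$, and a continuous $F\ge0$ on its support, such that*

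$$\inf_{\ell\in\mathcal A}\mathbb E|F-\ell|\ge\frac17\qquad\text{and}\qquad \mathbb E|\Delta F|\le\|\Delta F\|\le\frac{C}{\sqrt{\log n}},$$

*where $C$ is an absolute constant.*

The law is the projection of a cube along its diagonal, and $F$ estimates the discarded coordinate. That coordinate is uncorrelated with the remaining ones. Yet its sum over two items can be recovered almost exactly from the sum of their projections. The details are in the Appendix.

## 4 Approximately Analogy-Preserving Functions

### 4.1 Losses and Analogical Errors

**Definition 4.** A *loss of order* $r\ge0$ is a nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$ such that $\Phi(0)=0$ and $\Phi(\lambda t)\le\lambda^r\Phi(t)$ for $\lambda\ge1$. For Borel $f\ge0$, set

$$\operatorname{err}_\Phi(f)=\mathbb E\big[\Phi(|\Delta F|)\mathbf 1_{\text{solvable}}\big],\qquad \operatorname{dist}_\Phi(f)=\inf_{\ell\in\mathcal A}\mathbb E\,\Phi(|F-\ell|).$$

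The loss $\Phi(t)=t$ gives the $q$-th power of the probabilistic $q$-distance of Cunha et al. Other examples are $t^r$ for $r>0$, the Huber loss, and the zero-one loss $\mathbf 1_{t>0}$, which has order $0$. Unsolvable analogies are not counted as errors.

**Lemma 5.** *For every $\mu$ and every loss of order $r$,*

$$\tfrac12\,\mathbb E\,\Phi(|\Delta F|)\le\operatorname{err}_\Phi(f)\le4^{r+1}\operatorname{dist}_\Phi(f).$$

*Proof.* Passing from $(\mathbf a,\mathbf b,\mathbf c,\mathbf d)$ to $(\mathbf b,\mathbf a,\mathbf d,\mathbf c)$ preserves the law and $|\Delta F|$. Since $F\ge0$, at least one of these two analogies is solvable. This gives the first inequality. For the second, $|\Delta F|=|\Delta(F-\ell)|$ is at most four times the largest of the four values of $|F-\ell|$. ∎

### 4.2 Admissible Distributions

**Definition 6.** Let $\kappa\ge1$. A law $\mu$ is *$\kappa$-admissible* if the following hold after each coordinate is normalized to have mean $0$ and variance $1$.

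1. It has density $e^{-V}$ on a product $\Omega=I_1\times\dots\times I_n$ of open, possibly unbounded, intervals, where
$$V(\mathbf u)=\sum_jV_j(u_j)+U(\mathbf u).$$
Each $V_j$ is locally Lipschitz, $U\in C^2(\Omega)$, and $\|\nabla^2U\|_{\rm op}\le\kappa$ on $\Omega$.
2. Its Poincaré constant on $\Omega$ is at most $\kappa$.

The first condition bounds only the interaction $U$. The density may jump or blow up at the boundary, and need not be log-concave. A similar splitting, with convexity assumptions, is used for Gibbs samplers by Ascolani, Lavenant, and Zanella (2024).

**Remark 7.** The following laws are admissible with $\kappa$ independent of $n$.

- Independent coordinates with log-concave densities, with $\kappa=12$. Indeed, a log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance (Bobkov 1999), and Poincaré inequalities tensorize.
- The law of $\mathbf u$ when $\mathbf x$ is uniform on $[0,1]^n$, with $\kappa$ depending only on $\max_jp_j$. The variable $x_j^{p_j}$ is log-concave if $p_j\le1$, and is a $p_j$-Lipschitz image of $x_j$ otherwise.
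- A correlated Gaussian conditioned on a box or on the orthant. If its precision matrix has spectrum in $[\alpha,\beta]\subset(0,\infty)$ and the conditioned coordinates have variances at least $v$, the Brascamp–Lieb inequality gives $\kappa=\max\{\beta/\alpha,1/(\alpha v)\}$.

### 4.3 The Exact Case

Continuity is not needed in Theorem 1. This follows from an elementary reduction to the classical description of monotone additive functions.

**Proposition 8.** *Theorem 1 holds for every $f:\mathbb R_+^n\to\mathbb R_+$.*

*Proof.* Only necessity needs proof. Let $\mathbf u\ne\mathbf v$ have midpoint $\mathbf m$. We claim that $F(\mathbf u)+F(\mathbf v)=2F(\mathbf m)$.

If $F(\mathbf u)\le2F(\mathbf m)$, the root of $\mathbf v$ in $\{\mathbf u,\mathbf m\}$ is the single triple $(\mathbf u,\mathbf m,\mathbf m)$, and the claim follows. Otherwise, consider the root of $\mathbf m$ in $\{\mathbf u,\mathbf m,\mathbf v\}$. It contains $(\mathbf m,\mathbf u,\mathbf v)$ and $(\mathbf m,\mathbf v,\mathbf u)$, which predict $F(\mathbf u)+F(\mathbf v)-F(\mathbf m)$. Its other triples predict $F(\mathbf m)$, so the claim follows again.

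Hence every defect vanishes, and $F-F(\mathbf 0)$ is additive. Being bounded below, it is nonnegative. It is therefore monotone, and so linear with nonnegative coefficients. ∎

## 5 Stability of Analogy-based Regression

### 5.1 Description of Approximately AP Functions

The main theorem rests on two auxiliary results, which are linked by the following property.

**Definition 9.** Let $\Gamma\ge1$. A law $\mu$ with finite second moments is *$\Gamma$-stable* if

- **(Q)** $\min_{\ell\in\mathcal A}\|F-\ell\|^2\le\Gamma\|\Delta F\|^2$ for every bounded real Borel $F$, and
- **(M)** $\mathbb E\ell^4\le\Gamma(\mathbb E\ell^2)^2$ for every $\ell\in\mathcal A$.

**Proposition 10.** *Every $\kappa$-admissible law is $\Gamma$-stable, with $\Gamma$ depending only on $\kappa$.*

The proof starts from the integration by parts of Johnson and Barron, which fails here because of the boundary. A product of cutoffs in all coordinates would lose a factor exponential in $n$. We instead use a separate cutoff for each partial derivative, and combine the resulting identities through a dimension-free inequality of Nečas type.

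**Proposition 11.** *Let $\mu$ be $\Gamma$-stable, let $r\ge0$, and put $\sigma=10^{-5}\Gamma^{-2}2^{-r}$. For every real Borel $F$ there is $\ell\in\mathcal A$ such that, for all losses $\Phi$ of order $r$,*

$$\mathbb E\,\Phi(|F-\ell|)\le2\cdot4^r\sigma^{-6-3r}\;\mathbb E\,\Phi(|\Delta F|).$$

No integrability of $F$ is assumed. The idea is that two independent values of $F$ are rarely both large. A nonlinear function of $F$ supported on its tail therefore still has small defect, and (Q) then bounds that tail. Both propositions are proved in the Appendix.

**Theorem 12.** *For every $\kappa\ge1$ and $r\ge0$ there is $C=C(\kappa,r)$ with the following property. Let $n$, $\mathbf p$ and $q$ be arbitrary, and let $\mathbf x\in\mathbb R_+^n$ be a random item whose power coordinates have a $\kappa$-admissible law. Then every Borel $f:\mathbb R_+^n\to\mathbb R_+$ admits real coefficients $w_0,\dots,w_n$ such that*

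$$\mathbb E\,\Phi\Big(\Big|f(\mathbf x)^q-w_0-\sum_{j=1}^nw_jx_j^{p_j}\Big|\Big)\le C\operatorname{err}_\Phi(f)$$

*simultaneously for all losses $\Phi$ of order $r$. Consequently,*

$$C^{-1}\operatorname{dist}_\Phi(f)\le\operatorname{err}_\Phi(f)\le4^{r+1}\operatorname{dist}_\Phi(f).$$

*Proof.* Combine Proposition 10, Proposition 11 and Lemma 5. ∎

To recover Theorem 1, take independent exponential power coordinates. Zero error then forces $F$ to be affine almost everywhere on the orthant, and everywhere if $F$ is continuous. The coefficients are nonnegative because $F\ge0$.

**Remark 13.** Real coefficients are necessary when the error is positive. Take $n=p_1=q=1$, the standard exponential law, $\Phi(t)=t$, and $f(x)=(x-\eta)_+$ with $\eta\downarrow0$. This function is within $\eta^2/2$ of $x-\eta$, so its error is $O(\eta^2)$. By equivalence of norms on $\mathcal A$, its distance from the affine functions with $w_0\ge0$ is of order $\eta$. A nonnegative approximant is nevertheless always available, since $|F-\ell_+|\le|F-\ell|$.

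### 5.2 Two-Sided Performance Guarantees

The absolute and zero-one losses are the ones used in earlier work on analogies.

**Corollary 14.** *Under the assumptions of Theorem 12, the following hold with $C=C(\kappa)$.*

1. *If $\delta^q=\inf_{\ell\in\mathcal A}\mathbb E|F-\ell|$ and $e^q=\mathbb E[|\Delta F|\mathbf 1_{\rm solvable}]$, then $C^{-1/q}\delta\le e\le4^{1/q}\delta$.*
2. *If a random analogy produces a wrong prediction with probability $\varepsilon$, then $f(\mathbf x)=(w_0+\sum_jw_jx_j^{p_j})^{1/q}$ with probability at least $1-C\varepsilon$, for some real $w_0,\dots,w_n$.*

*Proof.* Apply Theorem 12 with $\Phi(t)=t$ and $\Phi(t)=\mathbf 1_{t>0}$. The upper bound on $e$ is the triangle inequality, as in Cunha et al. ∎

These statements concern individual predictions. In quadratic mean we can also treat their average

$$TF(\mathbf u)=\mathbb E\big[F(\mathbf b)+F(\mathbf c)-F(\mathbf a)\mid\mathbf d=\mathbf u\big].$$

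This is a population version of the analogical value in which negative predictions are retained. For this rule, the factor $4$ drops to $1$.

**Proposition 15.** *Let $\mu$ have finite second moments, let $F\in L^2(\mu)$, and put $\delta_2=\min_{\ell\in\mathcal A}\|F-\ell\|$. Then $\|F-TF\|\le\delta_2$. If $\mu$ is $\Gamma$-stable, then also $\|F-TF\|\ge\delta_2/(4\Gamma)$.*

*Proof.* Let $QF=\mathbb E[F(\mathbf b)\mid\mathbf d]$, the operator studied by Dembo, Kagan, and Shepp (2001) and Johnson (2020). Given $\mathbf a+\mathbf d$, the items $\mathbf b$ and $\mathbf d$ are independent and identically distributed. Hence $Q$ is self-adjoint and $\langle F,QF\rangle=\|\mathbb E[F(\mathbf d)\mid\mathbf a+\mathbf d]\|^2\ge0$. We have $TF=2QF-\mathbb EF$, and expanding the square gives

$$\|\Delta F\|^2=4\langle F,(I-T)F\rangle.\tag{1}$$

So $I-T$ is self-adjoint and positive semidefinite, and it vanishes on $\mathcal A$. On $\mathcal A^\perp$ it equals $I-2Q\preceq I$. Property (Q) extends to $L^2$ by density, and then gives $I-T\succeq(4\Gamma)^{-1}I$ on $\mathcal A^\perp$. ∎

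For general log-concave laws, such as the uniform law on a convex body, the constant must grow with $n$ by Proposition 3. It grows at most polynomially.

**Proposition 16.** *Every log-concave density on $\mathbb R^n$ is $Cn^4$-stable, with $C$ absolute. Hence, for each fixed $r$, the conclusion of Theorem 12 holds for such laws with a constant polynomial in $n$.*

## 6 The Boolean Case and Finite Grids

On $\{0,1\}^n$, power coordinates do not depend on $\mathbf p$, and $\mathbf a+\mathbf d=\mathbf b+\mathbf c$ is the minimal model of Boolean analogy. Labels remain real, and label equations are solved in $\mathbb R_+$. Proposition 11 does not require a density, so it applies here too.

**Proposition 17.** *Let $\mu$ be uniform on a product of finite arithmetic progressions, each with at least two elements. Then*

$$2\delta_2^2\le\|\Delta F\|^2\le4\delta_2^2,$$

*and the constant $2$ is best possible for $n\ge2$. Moreover, $\mu$ is $3$-stable. Hence the conclusion of Theorem 12 holds with a constant depending only on $r$.*

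*Proof.* First let $\mu$ be uniform on $\{1,\dots,N\}$. For $\mathbb EF=0$, put $G(s)=\sum_{i\le s}F(i)$, so that $G(0)=G(N)=0$. Given $\mathbf a+\mathbf d$, the item $\mathbf d$ is uniform on an initial or a final segment. Summing over these segments gives

$$\langle F,QF\rangle=\frac1N\sum_{s=1}^{N-1}\frac{G(s)^2}{s(N-s)},\qquad \|F\|^2=\frac1N\sum_{s=1}^{N-1}\frac{G(s)\,\mathcal DG(s)}{s(N-s)},$$

where $\mathcal DG(s)=s(N-s)\big(2G(s)-G(s-1)-G(s+1)\big)$.

The operator $\mathcal D$ is self-adjoint for the weight $1/(s(N-s))$. On polynomials of degree at most $N$ vanishing at $0$ and $N$, it is triangular with diagonal entries $k(k+1)$, $1\le k<N$. So $Q$ has eigenvalue $1$ on constants and eigenvalues $1/(k(k+1))$ on mean-zero functions. The case $k=1$ is the centered coordinate.

On a product, $Q$ is the tensor product of these operators, so its eigenvalues on $\mathcal A^\perp$ lie in $[0,1/4]$. The value $1/4$ is attained by a product of two centered coordinates. Now apply (1). Finally, (M) holds with constant $3$ because the centered coordinates are independent and symmetric, with kurtosis at most $3$. ∎

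For $\mathbf p=(1,\dots,1)$, this includes pixel values in $\{0,\dots,255\}$. The constants depend on neither the number of pixels nor the number of levels.

## 7 Conclusion

Under admissible distributions, analogical inference is accurate on average exactly when the labeling function is close to a generalized-power function. The comparison does not deteriorate with the number of attributes, and it needs neither continuity nor integrability of the labels.

Our guarantees are stated for the underlying distribution, and the constants in Proposition 11 have not been optimized. It would be useful to have versions for finite samples with inexact proportions. For general log-concave laws, the best constant in (Q) lies between $c\log n$ and $Cn^4$, and we leave its order open.

## Appendix

### Proof of Proposition 3

Let $N=n+1$, let $Z$ be uniform on $[-\frac12,\frac12]^N$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\cong\mathbb R^n$. The law of $\Pi Z$ is log-concave. It has covariance $I/12$ and Poincaré constant at most $1/\pi^2$. Scaling by $\sqrt{12}$ and translating into the orthant gives the stated normalization, without affecting the quantities to be estimated.

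Write $\bar z$ for the mean of the coordinates of $z$, and $\operatorname{mid}z=\frac12(\max_iz_i+\min_iz_i)$. Define $F(\mathbf u)=-\sqrt N\operatorname{mid}\mathbf u$. We may add a constant at the end to make $F$ nonnegative on the support. Then

$$F(\Pi Z)=\sqrt N\,\bar Z-\sqrt N\operatorname{mid}Z,\qquad \|\sqrt N\operatorname{mid}Z\|^2=\frac{N}{2(N+1)(N+2)}\le\frac1N.$$

*The distance.* For $\ell\in\mathcal A$, the variable $Y=\sqrt N\bar Z-\ell(\Pi Z)$ is affine in $Z$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Since $\bar Z$ and $\Pi Z$ are uncorrelated, $\mathbb EY^2\ge1/12$. Hölder's inequality gives $\mathbb E|Y|\ge\|Y\|/\sqrt3\ge1/6$. Hence $\mathbb E|F-\ell|\ge1/6-N^{-1/2}\ge1/7$ for large $N$.

*The defect.* Let $W=Z+Z'$, where $Z'$ is an independent copy of $Z$. Its coordinates are independent with density $(1-|w|)_+$. The location of such a density can be estimated at rate $v=(N\log N)^{-1/2}$ (Woodroofe 1972). We prove the mean-square version that we need.

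Put $\eta=N^{-1/4}\le1/4$ and $\psi(w)=w/\max\{1-|w|,\eta\}$. This is an odd, Lipschitz, increasing bijection of $\mathbb R$. Let $\tau=\tau(W)$ solve $\sum_i\psi(W_i-\tau)=0$. Then $|\tau|\le1$.

Let $0\le t\le\eta$. On $(\frac12,1-\eta)$, the density of $W_i+t$ is at least $1-w$, and $\psi'(w)=(1-w)^{-2}$. So $\mathbb E\psi'(W_i+t)\ge\log\frac1{2\eta}\ge\frac18\log N$. The same density is supported in $|w|\le1+\eta$ and is at most $2\max\{1-|w|,\eta\}$. Therefore

$$\mathbb E\psi(W_i+t)\ge\frac t8\log N,\qquad\mathbb E\psi(W_i+t)^2\le C\log N,\qquad|\psi(W_i+t)|\le\frac2\eta.$$

The fourth central moment of $\sum_i\psi(W_i+t)$ is thus at most

$$C(N\log N)^2+CN\eta^{-2}\log N\le C'(N\log N)^2.$$

If $\tau<-t$, this sum is negative. Markov's inequality and symmetry give $\mathbb P(|\tau|>t)\le C(v/t)^4$ for $0<t\le\eta$. Hence

$$\mathbb E\tau^2\le v^2+C\int_v^\eta2t(v/t)^4\,dt+C(v/\eta)^4\le C'v^2.$$

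The quantity $h=\sqrt N(\bar W-\tau(W))$ is unchanged when a multiple of $\mathbf 1$ is added to $W$. So it is a function of $\Pi Z+\Pi Z'$, and

$$\|F(\Pi Z)+F(\Pi Z')-h\|\le\sqrt N\|\tau\|+2N^{-1/2}\le C/\sqrt{\log N}.$$

Apply this bound to $(\mathbf a,\mathbf d)$ and to $(\mathbf b,\mathbf c)$. These pairs have the same sum, so $h$ cancels in $\Delta F$. ∎

### Proof of Proposition 10

We use the normalized coordinates of Definition 6, and $C$ denotes constants depending only on $\kappa$. Put

$$\partial_j^*\varphi=-\partial_j\varphi+\varphi\,\partial_jV,$$

the formal adjoint of $\partial_j$ in $L^2(\mu)$. For $i\ne j$ we have $\partial_i\partial_j^*=\partial_j^*\partial_i+\partial_{ij}U$. The off-diagonal part of $\nabla^2U$ has operator norm at most $2\kappa$.

The density is locally bounded above and below on $\Omega$. By mollification and a partition of unity, the Poincaré inequality therefore extends to all $G\in L^2(\mu)$ with weak gradient in $L^2(\mu)$. We also use its standard consequence that

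$$\mathbb Ee^{g/\sqrt\kappa}\le3\quad\text{for every centered 1-Lipschitz }g\tag{2}$$

(Bobkov and Ledoux 1997).

The first lemma is a weighted form of the inequality of Nečas (1967). Its proof uses duality and Bochner's identity, as in Barthe and Klartag (2020).

**Lemma 18.** *Suppose that $G,P_j,R_j\in L^2(\mu)$ and $\partial_j(G-R_j)=P_j$ weakly on $\Omega$ for every $j$. Then*

$$\operatorname{Var}G\le C\sum_j\big(\|P_j\|^2+\|R_j\|^2\big).$$

*Proof.* Let $\alpha^2=\sum_j\|P_j\|^2$ and $\beta^2=\sum_j\|R_j\|^2$. Fix a compact box $K\subset\Omega$, and take norms in $L^2(K,\mu)$ for now. Put $L=\sum_j\partial_j^*\partial_j$.

Let $\varphi$ be a finite combination of the cosine eigenfunctions of the Neumann Laplacian on $K$. Then $\partial_j\varphi$ vanishes on the two faces normal to the $j$-th axis. For $i\ne j$, two integrations by parts give

$$\langle\partial_i^*\partial_i\varphi,\partial_j^*\partial_j\varphi\rangle=\int_K\big((\partial_{ij}\varphi)^2+\partial_{ij}U\,\partial_i\varphi\,\partial_j\varphi\big)\,d\mu.$$

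Hence $\sum_j\|\partial_j^*\partial_j\varphi\|^2\le\|L\varphi\|^2+2\kappa\|\nabla\varphi\|^2$. It follows that

$$\begin{aligned}\langle G,L\varphi\rangle&=\sum_j\langle P_j,\partial_j\varphi\rangle+\sum_j\langle R_j,\partial_j^*\partial_j\varphi\rangle\\&\le(\alpha+\sqrt{2\kappa}\,\beta)\big(\|L\varphi\|^2+\|\nabla\varphi\|^2\big)^{1/2}.\end{aligned}\tag{3}$$

Now let $\varphi$ minimize $\|\varphi-G\|^2+\|\nabla\varphi\|^2$ over $H^1(K)$. Since $V$ is Lipschitz on $K$, we may test the Euler–Lagrange equation against $\chi e^V$ for $\chi\in H^1(K)$. This gives

$$\int_K\nabla\varphi\cdot\nabla\chi\,d\mathbf u=\int_K(G-\varphi-\nabla V\cdot\nabla\varphi)\chi\,d\mathbf u.$$

So $\varphi$ lies in the domain of the Neumann Laplacian, its cosine series converges in $H^2(K)$, and $L\varphi=G-\varphi$. Thus (3) applies to $\varphi$. Its left side equals $\|L\varphi\|^2+\|\nabla\varphi\|^2$, so

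$$\|G-\varphi\|^2+\|\nabla\varphi\|^2\le(\alpha+\sqrt{2\kappa}\,\beta)^2.$$

Exhaust $\Omega$ by compact boxes. A diagonal subsequence of the minimizers converges weakly in $H^1$ on every compact box. By lower semicontinuity, the limit $\varphi$ satisfies the last bound on all of $\Omega$. Finally, $\operatorname{Var}G\le2\|G-\varphi\|^2+2\kappa\|\nabla\varphi\|^2$. ∎

**Lemma 19.** *For each $j$ there is a Lipschitz function $\omega_j$ of $u_j$ alone, compactly supported in $I_j$, such that $\mathbb E\omega_j=1$ and $\|\omega_j\|+\|\partial_j^*\omega_j\|\le C$.*

*Proof.* Write points as $(s,y)$ with $s=u_j$, and let $\rho$ be the density of $s$. Put $l=\kappa^{-3/2}/10$ and $J=[-l,l]$.

The Poincaré inequality gives $\mathbb Es^4\le5\kappa$, so $\mathbb E|s|\ge(5\kappa)^{-1/2}\ge4l$ by Hölder's inequality. As $\mathbb Es=0$ and $\mathbb Es^2=1$,

$$2l\le\mathbb Es_+\le l+\mu(s>l)^{1/2}.$$

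Thus $\mu(s>l)\ge l^2$, and likewise $\mu(s<-l)\ge l^2$. In particular, $J\subset I_j$.

The density $\rho$ is positive and lower semicontinuous on $J$, so $R=\int_J\rho^{-1}$ is finite. The Poincaré inequality for $s\mapsto\int_{-\infty}^s\mathbf 1_J\rho^{-1}$ gives $l^4R^2\le\kappa R$. Hence $R\le C$, and $\mu(s\in J)\ge4l^2/R\ge1/C$ by Cauchy–Schwarz.

The function $Z(y)=\partial_jU(0,y)$ is $\kappa$-Lipschitz. After moving a linear term from $U$ to $V_j$, we may assume that $\mathbb EZ=0$. By (2), $\mathbb Ee^{10l|Z|}\le6$. So for some $s'\in J$ with $\rho(s')<\infty$, the conditional law $\nu$ of $y$ given $s=s'$ satisfies $\int e^{10l|Z|}d\nu\le C$.

On $\{s\in J\}$ we can write $d\mu=m(s)\Theta(s,y)\,ds\,d\nu(y)$, where

$$m(s)=\rho(s')e^{V_j(s')-V_j(s)},\qquad\Theta(s,y)=e^{U(s',y)-U(s,y)}.$$

On this set $|\partial_jU|\le1+|Z|$, so $|\log\Theta|\le2l(1+|Z|)$. The exponential moment bound and Jensen's inequality give, for all $s\in J$,

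$$\int(1+|Z|)^2\Theta\,d\nu\le C,\qquad\int\Theta\,d\nu\ge1/C.$$

In particular, $1/C\le\rho/m\le C$ on $J$.

Let $\zeta(s)=(l-|s|)_+$ and $\omega=\zeta/m$. The terms in $V_j'$ cancel, leaving

$$\partial_j^*\omega=(-\zeta'+\zeta\,\partial_jU)/m.$$

Both $|\omega|$ and $|\partial_j^*\omega|$ are at most $2(1+|Z|)\mathbf 1_J/m$. Their squared norms are therefore at most $C\int_Jm^{-1}\le C'R\le C''$. Also $\mathbb E\omega=\int_J\zeta\rho/m\ge l^2/C$. Take $\omega_j=\omega/\mathbb E\omega$. ∎

*Almost orthogonality.* Put $\xi_j=\partial_j^*\omega_j$. Integration by parts along coordinate lines gives

$$\mathbb E\xi_j=0,\qquad\mathbb E[u_i\xi_j]=\delta_{ij},\qquad\mathbb E[\xi_i\xi_j]=\mathbb E[\omega_i\omega_j\,\partial_{ij}U]\quad(i\ne j).$$

For $\theta\in\mathbb R^n$ we obtain

$$\Big\|\sum_j\theta_j\xi_j\Big\|^2\le\sum_j\theta_j^2\big(\|\xi_j\|^2+2\kappa\|\omega_j\|^2\big)\le C|\theta|^2.\tag{4}$$

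Lemma 18, with $G=\sum_j\theta_j\omega_j$, $R_j=\theta_j\omega_j$ and $P_j=0$, gives $\|\sum_j\theta_j(1-\omega_j)\|^2\le C|\theta|^2$. By duality, every $g\in L^2(\mu)$ satisfies

$$\sum_j\langle g,\xi_j\rangle^2+\sum_j\langle g,1-\omega_j\rangle^2\le C\|g\|^2.\tag{5}$$

*Proof of (Q).* Let $F$ be bounded. Choose a bounded Borel $h$ on $\mathbb R^n$ with $h(\mathbf a+\mathbf d)=\mathbb E[F(\mathbf a)+F(\mathbf d)\mid\mathbf a+\mathbf d]$, and put

$$e(\mathbf u,\mathbf y)=h(\mathbf u+\mathbf y)-F(\mathbf u)-F(\mathbf y).$$

Conditional independence gives $\|\Delta F\|^2=2\|e\|^2$, where the last norm is that of $L^2(\mu\otimes\mu)$.

Extend $\omega_je^{-V}$ by zero to $\mathbb R^n$. Its weak $j$-th derivative is $-\xi_je^{-V}\in L^1(\mathbb R^n)$. Differentiating the convolution with $h$ therefore gives, weakly,

$$\partial_j\int h(\mathbf u+\mathbf y)\,\omega_j(y_j)\,d\mu(\mathbf y)=\int h(\mathbf u+\mathbf y)\,\xi_j(\mathbf y)\,d\mu(\mathbf y).\tag{6}$$

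Set $w_j=\langle F,\xi_j\rangle$, write $e_{\mathbf u}=e(\mathbf u,\cdot)$, and define

$$G(\mathbf u)=F(\mathbf u)-\mathbf w\cdot\mathbf u+\langle e_{\mathbf u},1\rangle,\qquad P_j(\mathbf u)=\langle e_{\mathbf u},\xi_j\rangle,\qquad R_j(\mathbf u)=\langle e_{\mathbf u},1-\omega_j\rangle.$$

Since $\mathbb E\omega_j=1$ and $\mathbb E\xi_j=0$, identity (6) says that $\partial_j(G-R_j)=P_j$. By (5), $\sum_j(\|P_j\|^2+\|R_j\|^2)\le C\|e\|^2$. Lemma 18 gives $\operatorname{Var}G\le C\|e\|^2$. The term $\langle e_{\mathbf u},1\rangle$ has norm at most $\|e\|$, so $\operatorname{Var}(F-\mathbf w\cdot\mathbf u)\le C\|\Delta F\|^2$.

*Proof of (M).* Let $\ell=w_0+\mathbf w\cdot\mathbf u$ be any affine function. By (4),

$$|\mathbf w|^2=\Big\langle\ell,\sum_jw_j\xi_j\Big\rangle\le C\|\ell\|\,|\mathbf w|.$$

The Poincaré inequality for $\ell^2$ then gives $\mathbb E\ell^4\le\|\ell\|^4+4\kappa|\mathbf w|^2\|\ell\|^2\le C\|\ell\|^4$. ∎

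### Proof of Proposition 11

Write

$$\pi(t)=\mu(|F|>t),\qquad\varepsilon(t)=\mathbb P(|\Delta F|>t).$$

Subtracting an affine function from $F$ leaves $\varepsilon$ unchanged. We first prove a good-$\lambda$ inequality, in the sense of Burkholder and Gundy (1970).

**Lemma 20.** *If $t>0$ and $\pi(\sigma t)\le\sigma^2$, then*

$$\pi(4t)\le6\Gamma\varepsilon(\sigma t)+70\Gamma\sigma^2\pi(t).$$

*Proof.* Let $G=\min\{1,(|F|/t-3)_+\}$, and let $\ell$ be its orthogonal projection onto $\mathcal A$. Since $\mu(G\ne0)\le\sigma^2$, Hölder's inequality and (M) give

$$\|\ell\|^2=\mathbb E[G\ell]\le(\Gamma\sigma^2)^{1/4}\|G\|\,\|\ell\|\le\tfrac12\|G\|\,\|\ell\|.$$

Together with (Q), this yields

$$\pi(4t)\le\|G\|^2\le\tfrac43\|G-\ell\|^2\le\tfrac43\Gamma\|\Delta G\|^2.\tag{7}$$

Call an analogy *exceptional* if $|\Delta F|>\sigma t$, or if, in one of the pairs $(\mathbf a,\mathbf d)$ and $(\mathbf b,\mathbf c)$, the value of $|F|$ exceeds $t$ at one item and $\sigma t$ at the other. Each pair is independent, so this has probability at most $\varepsilon(\sigma t)+4\sigma^2\pi(t)$.

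Consider a non-exceptional analogy with $\Delta G\ne0$. Then $|F|>3t$ at one of its items, an event of probability at most $4\pi(t)$. By symmetry, say $|F(\mathbf a)|>3t$. Then $|F(\mathbf d)|\le\sigma t$, so

$$|F(\mathbf b)+F(\mathbf c)|>3t-2\sigma t>2t.$$

By symmetry again, say $|F(\mathbf b)|>t$. Then $|F(\mathbf c)|\le\sigma t$. It follows that $G(\mathbf c)=G(\mathbf d)=0$ and $|F(\mathbf a)-F(\mathbf b)|\le3\sigma t$. Hence $|\Delta G|\le3\sigma$.

On every analogy, $|\Delta G|\le2$. Therefore

$$\|\Delta G\|^2\le4\varepsilon(\sigma t)+16\sigma^2\pi(t)+36\sigma^2\pi(t),$$

and (7) finishes the proof. ∎

The next lemma halves the scale on which $F$ differs from an affine function.

**Lemma 21.** *Let $M>0$ satisfy $\varepsilon(\sigma^2M)\le\sigma^6$ and $\pi(M)\le\sigma^2$. Then $\mu(|F-\ell|>M/2)\le\sigma^2$ for some $\ell\in\mathcal A$.*

*Proof.* Put $M'=16M/\sigma$. Lemma 20, applied with $t=M/\sigma$ and then with $t=4M/\sigma$, gives

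$$\pi(4M/\sigma)\le76\Gamma\sigma^4,\qquad\pi(M')\le5326\,\Gamma^2\sigma^6.$$

Let $\tilde F=F\mathbf 1_{|F|\le M'}$. We always have $|\Delta\tilde F|\le4M'$. Outside an event of probability at most $\sigma^6+4\pi(M')$, we have $|\Delta\tilde F|\le\sigma^2M$. Thus

$$\|\Delta\tilde F\|^2\le\sigma^4M^2+4096\cdot21305\,\Gamma^2\sigma^4M^2\le10^8\Gamma^2\sigma^4M^2.$$

Choose $\ell$ by applying (Q) to $\tilde F$. Chebyshev's inequality and the choice of $\sigma$ give

$$\mu(|F-\ell|>M/2)\le\pi(M')+4\cdot10^8\Gamma^3\sigma^4\le10^9\Gamma^3\sigma^4\le\sigma^2.\qquad∎$$

*Choice of the affine function.* Let $s_0=\min\{s\ge0:\varepsilon(s)\le\sigma^6\}$, which exists by right-continuity, and put $m_0=s_0/\sigma^2$. Fix $m>m_0$. Since $F$ is finite, $\pi(2^km)\le\sigma^2$ for some $k$. Apply Lemma 21 $k$ times, subtracting the resulting affine function each time. This gives $\ell_m\in\mathcal A$ with

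$$\mu(|F-\ell_m|>m)\le\sigma^2.$$

Take a sequence $m_1>m_2>\cdots$ tending to $m_0$. Then $\mu(|\ell_{m_k}-\ell_{m_1}|>2m_1)\le2\sigma^2<1/(4\Gamma)$. On the other hand, (M) and the Paley–Zygmund inequality give $\mu(\ell^2>\|\ell\|^2/2)\ge1/(4\Gamma)$ whenever $\ell\in\mathcal A$ and $\|\ell\|>0$. Hence $\|\ell_{m_k}-\ell_{m_1}\|^2\le8m_1^2$.

As $\mathcal A$ is finite-dimensional, a subsequence converges almost surely to some $\ell\in\mathcal A$. Fatou's lemma gives $\mu(|F-\ell|>m_0)\le\sigma^2$. Replace $F$ by $F-\ell$, so that $\pi(m_0)\le\sigma^2$.

*Comparison of tails.* Put $\theta=70\Gamma\sigma^2$, so that $4^r\theta\le1/2$. For every $t>0$,

$$\pi(4t)\le\sigma^{-6}\varepsilon(\sigma^3t)+\theta\pi(t).$$

Indeed, if $\sigma^3t\ge s_0$, then $\sigma t\ge m_0$ and Lemma 20 applies. Otherwise, the first term on the right exceeds $1$. Iterating and using $\pi\le1$, we obtain

$$\mu(|F|\in I)\le\sigma^{-6}\sum_{k\ge0}\theta^k\,\mathbb P\big(4^{k+1}\sigma^{-3}|\Delta F|\in I\big)$$

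for $I=(t,\infty)$ with $t>0$. By taking limits, the same holds for $I=[t,\infty)$ and for $I=(0,\infty)$.

Every nonempty level set $\{\Phi>\lambda\}$, $\lambda\ge0$, has one of these forms. Integrating over $\lambda$ gives

$$\mathbb E\,\Phi(|F|)\le\sigma^{-6}\sum_{k\ge0}\theta^k\big(4^{k+1}\sigma^{-3}\big)^r\,\mathbb E\,\Phi(|\Delta F|)\le2\cdot4^r\sigma^{-6-3r}\,\mathbb E\,\Phi(|\Delta F|).\qquad∎$$

### Proof of Proposition 16

The case $n=1$ follows from Remark 7 and Proposition 10. For $n\ge2$, apply an affine map so that the density $\rho$ has mean zero and identity covariance. We use three known facts, with absolute constants $C$:

- Property (M) holds with constant $C$ (Borell 1974).
- The Poincaré constant is at most $Cn$ (Kannan, Lovász, and Simonovits 1995; Bobkov 1999).
- $\rho(z)\ge C^{-n}\sup\rho$ for $|z|\le1/9$ (Lovász and Vempala 2007, Theorem 5.14).

Let $\alpha=1/(9\sqrt n)$, and let $\beta$ be the product density on $[-\alpha,\alpha]^n$ with factors $\alpha^{-1}\cos^2(\pi t/(2\alpha))$. Its Fisher information matrix is $(\pi/\alpha)^2I$, so $\int|\partial_\theta\beta|\le C\sqrt n$ for every unit vector $\theta$. Define the probability density

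$$k(y)=(1-1/n)^{-n}\int\rho(y_z)\beta(z)\,dz,\qquad y_z=\frac{y-z/n}{1-1/n}.$$

For $z$ in the support of $\beta$, log-concavity gives $\rho(y)\ge\rho(y_z)^{1-1/n}\rho(z)^{1/n}\ge\rho(y_z)/C$. Hence $k\le C\rho$. Moving the derivative onto $\beta$ similarly gives $|\partial_\theta k|\le Cn^{3/2}\rho$.

Take $h$ and $e$ as in the proof of (Q) above. Put $H(\mathbf u)=\int h(\mathbf u+y)k(y)\,dy$ and $\mathbf w=-\int F\,\nabla k$. Then

$$H-F-\int Fk=\int e(\cdot,y)k(y)\,dy,\qquad\nabla H-\mathbf w=-\int e(\cdot,y)\nabla k(y)\,dy.$$

These functions have $L^2(\mu)$ norms at most $C\|e\|$ and $Cn^{3/2}\|e\|$, respectively. The Poincaré inequality for $H-\mathbf w\cdot\mathbf u$ now gives $\operatorname{Var}(F-\mathbf w\cdot\mathbf u)\le Cn^4\|\Delta F\|^2$, which is (Q). The last assertion follows from Proposition 11 and Lemma 5. ∎
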